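# Probabilities of Causation: Tight Closed-Form Bounds from Incomplete Data in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Tight closed-form bounds on probabilities of causation (PoCs) are known for multi-valued variables with complete data, and for binary variables when whole tables are missing for one of two subpopulations. We give tight closed-form bounds for any finite numbers of treatments, outcomes and subpopulations when every table may be incomplete. The missing information may follow any submodular pattern. This includes missing studies, missing trial arms, missing cells, interval estimates, merged categories and censored records. For conditional PoCs the denominator may be unknown. Taking the worst case of each term of the complete-data bounds can overstate the tight upper bound by a factor equal to the number of counterfactual outcomes in the query. We also show that a pooled trial makes PoC bounds transportable between subpopulations without structural assumptions.

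## 1 Introduction

Would an untreated patient have recovered under each of the available drugs? Would a treated patient have recovered anyway? Probabilities of causation [Pearl, 1999] make such questions precise. They involve several outcomes of one individual, so data usually determine only an interval.

Tian and Pearl [2000] found this interval for binary variables. Shu and Li [2026] found it for multi-valued variables, by proving that the bounds of Shu et al. [2025] are tight. Both results take the tables they use to be known exactly.

Xie and Li [preprint] considered a binary treatment, a binary outcome and two subpopulations. One subpopulation has complete data, and the other lacks its observational table, its experimental table or both. They left open the derivation of closed forms for non-binary variables, and asked when PoC bounds can be transported.

We solve the first problem for a much larger class of incomplete data, and give two positive answers to the second. No subpopulation needs to have complete data for the bounds to apply. The bounds of Xie and Li and those of Shu and Li are special cases.

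### 1.1 Motivating Example

A hospital registry records whether each adult was treated and whether the adult recovered, but not which of several drugs was given. A trial reports the recovery rate under each drug. Little is known about youths, not even how many were treated. We want the proportion of untreated patients who would have recovered under every drug.

One could take each term of the complete-data bounds at its least informative value. However, different terms reach these values at different completions of the registry. Assigning fewer recovered patients to one drug assigns more to another. A tight bound must use one completion for all terms.

## 2 Preliminaries and Related Work

Let $X$ take values $x_1,\dots,x_n$, and let $Y$ take finitely many values, at least two. Let $C$ be a finite non-descendant of $X$ with known distribution. We write $y_x$ for the event $Y_x=y$. A *model* is a joint distribution of $(C,X,Y_{x_1},\dots,Y_{x_n})$, with $Y=Y_X$. Every such distribution arises from a structural causal model. An interval is *tight* if it is exactly the set of values taken by models that agree with the data.

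Let $\Omega$ be the set of cells $(x,y)$, and let $\Omega_j$ be the row of cells with $x=x_j$. We identify $F\subseteq\Omega$ with the event $(X,Y)\in F$, and a cell with its singleton.

**Definition 2.1 (Probabilities of Causation).** Fix $1\le k\le n$ and outcomes $y_1,\dots,y_k$, not necessarily distinct. Put
$$E=\{Y_{x_1}=y_1,\dots,Y_{x_k}=y_k\}.$$
The probability of necessity and sufficiency (PNS) is $P(E)$. For $m>k$, the effect of treatment on the treated (ETT) is $P(E\mid x_m)$. The probabilities of necessity (PN) and of sufficiency (PS) have the form $P(E\mid x_m,y)$. More generally, we consider $P(E,F)$ for any *evidence* $F\subseteq\Omega$.

Up to relabelling, these include the binary quantities and the multi-valued families of Li and Pearl [2024]. With complete data, and $F$ equal to $\Omega_m$ or one of its cells, the tight upper bound is [Shu et al., 2025; Shu and Li, 2026]
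$$P(E,F)\le\min\Big\{P(F),\ \min_{j\le k}\big[P(Y_{x_j}=y_j)-P(x_j,y_j)\big]\Big\}.\tag{1}$$

Mueller et al. [2022] combine bounds across subpopulations with complete data. Xie and Li [2026] express partial covariate information as an optimization problem. Tabri [2026] gives sharp Fréchet bounds from partly observed records when the marginals, here the trial arms, are known exactly. Fréchet bounds with imprecise marginals appear in Troffaes and Destercke [2011] and Bartl et al. [2017]. In our setting the observational and experimental tables are both uncertain, and consistency ties them together.

We use standard facts about base polytopes [Edmonds, 1970; Frank, 1982; Frank and Tardos, 1988; Fujishige, 2005]. For a vector $v$ on a finite set $I$, put $v(S)=\sum_{i\in S}v(i)$. Write $v\preceq f$ if $v(S)\le f(S)$ for all $S$. If $f$ is submodular and $f(\emptyset)=0$, its *base polytope* is
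$$B(f)=\{v: v\preceq f,\ v(I)=f(I)\}.$$
Its *upper envelope* $\max_v v(S)$ equals $f(S)$, and its *lower envelope* $\min_v v(S)$ is supermodular.

- **(B1)** Given a chain of sets, one point of $B(f)$ minimizes $v(S)$ for all $S$ in the chain.
- **(B2)** $a\preceq f$ if and only if $a\le v$ coordinatewise for some $v\in B(f)$.
- **(B3)** Base polytopes are closed under products, negation, Minkowski sums and merging of coordinates. A nonempty intersection of $B(f)$ with a box $[l,u]$ is a base polytope with upper envelope $\min_Z[f(Z)+u(S\setminus Z)-l(Z\setminus S)]$. In particular, the nonnegative part of $B(f)$ is nonempty exactly when $f\ge0$, and has upper envelope $\min_{Z\supseteq S}f(Z)$. A nonempty slice $v(i)=a$ has upper envelope $\min\{f(S),f(S\cup i)-a\}$ for $i\notin S$.
- **(B4)** If $G$ is submodular, $G(\emptyset)=0$ and $G$ dominates the lower envelope of $B(f)$, then $v\preceq G$ for some $v\in B(f)$.
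- **(B5)** Let $f_1,\dots,f_r$ be nondecreasing, submodular and zero at $\emptyset$. If $0\le v\preceq\sum_i f_i$, then $v=\sum_i v_i$ with $0\le v_i\preceq f_i$.

## 3 Main Results

We first treat one subpopulation $c$, of mass $w=P(c)>0$, and then combine subpopulations. The theorems are proved in Appendix A.

### 3.1 Submodular Formulation

The observational and experimental tables of $c$ are
$$p(x,y)=P(x,y,c),\qquad e(x,y)=P(y_x,c).$$

**Definition (Submodular data).** The data on $c$ are *submodular* if they state that $p\in\mathcal O$ and that row $j$ of $e$ lies in $\mathcal E_j$ for each $j$. Here $\mathcal O,\mathcal E_1,\dots,\mathcal E_n$ are base polytopes of nonnegative vectors with total $w$.

Each of the $n+1$ tables may be of any of the following kinds, independently of the others:

- complete, or entirely missing;
- known cell by cell, with each cell exact, missing or confined to an interval [de Campos et al., 1994];
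- known through values or intervals for sets of cells that are pairwise nested or disjoint, such as merged categories, row totals or cumulative probabilities [Frank and Tardos, 1988];
- built from censored records, each known only to lie in some set of cells, as with dropout or an unrecorded treatment [Dempster, 1967];
- within a given total variation distance of a known table [Huber and Strassen, 1973].

Put $\mathcal E=\prod_j\mathcal E_j$. A pair $(p,e)\in\mathcal O\times\mathcal E$ is *compatible* if $p\le e$. We assume that a compatible pair exists, and write $\mathcal P$ for the set of $p$ that occur in one. Let
$$\underline p(S)=\min_{p\in\mathcal O}p(S),\qquad \bar e(S)=\max_{e\in\mathcal E}e(S).$$
All our bounds are expressed through one function:
$$D(W,V)=\min_{S\subseteq\Omega\setminus(W\cup V)}\big[\bar e(W\cup S)-\underline p(V\cup S)\big].\tag{2}$$
Every compatible pair has $e(S)\ge p(S)$, and therefore satisfies
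$$e(W)-p(V)\le D(W,V).\tag{3}$$

With complete data, equality holds in (3). In general, (2) minimizes a submodular function and can be evaluated in polynomial time [Grötschel et al., 1981].

For cellwise data $l\le p\le u$ and $l'\le e\le u'$, the minimum is explicit. A missing cell has the interval $[0,w]$. We have $\underline p(S)=\max\{l(S),w-u(\Omega\setminus S)\}$, and $\bar e(S)=\min\{u'(S),w-l'(\Omega_j\setminus S)\}$ for $S\subseteq\Omega_j$. Once the branches are chosen, (2) separates over cells:
$$D(W,V)=\min_{v\in\{l,u\}}\Big\{(v(\Omega)-w)^+-v(V)+\sum_{j=1}^n\min_{v'\in\{l',u'\}}\Big[(w-v'(\Omega_j))^++v'(W\cap\Omega_j)-\sum_{\omega\in\Omega_j\setminus(W\cup V)}(v(\omega)-v'(\omega))^+\Big]\Big\}.$$

Finally, define the target cells and the cells that contradict $E$:
$$\sigma_j=(x_j,y_j),\quad \Sigma=\{\sigma_1,\dots,\sigma_k\},\quad \Phi=(\Omega_1\cup\dots\cup\Omega_k)\setminus\Sigma,\quad \Phi^i=\Phi\setminus\Omega_i.$$

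### 3.2 PNS and General Evidence

**Theorem 3.1.** *Let the data on $c$ be submodular, let $F\subseteq\Omega$, and put $K=F\setminus\Phi$. Then $L_c\le P(E,F,c)\le U_c$, where*
$$L_c=\max\left\{\begin{array}{c}0,\\ -D(\Phi,\Phi\cup F),\\ -D(\Phi^i,\Phi^i\cup\sigma_i),\\ -D(\Phi^i,\Phi^i)-D(\emptyset,\sigma_i)\end{array}\right\},\qquad U_c=\min\left\{\begin{array}{c}w+D(\emptyset,\Omega\setminus K),\\[2pt] \dfrac{D(T,T\setminus F)}{|T|},\\[8pt] \dfrac{D(T,T)}{|T|-1}\quad(|T|\ge2)\end{array}\right\}.\tag{4}$$
*Here $i$ ranges over the indices with $\sigma_i\in F$, and $T$ over the nonempty subsets of $\Sigma$. The bounds are tight*

*(a) for PNS, that is, for $F=\Omega$; and*

*(b) for every $F$, provided $\mathcal O=\mathcal P$.*

Replacing $\mathcal O$ by $\mathcal P$ does not change the set of models, so (b) applies whenever $\mathcal P$ is a base polytope. By (B2), $\mathcal P=\mathcal O\cap B(\min\{w,\bar e\})$. This is a base polytope intersected with a box, with envelope given by (B3), in each of these cases:

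- the observational data are cellwise;
- each trial arm is complete or missing;
- $Y$ is binary.

Thus every pattern of missing or interval-valued cells has tight bounds for every evidence event. With complete data, (4) reduces to the bounds of Shu and Li [2026].

### 3.3 ETT, PN and PS

For these quantities the probability of the evidence is itself uncertain. For a row or a cell $F$, and for $T\subseteq\Omega\setminus F$, define
$$\pi_c^-=-D(\emptyset,F),\qquad \pi_c^+=\min\{D(F,\emptyset),\ w+D(\emptyset,\Omega\setminus F)\},$$
$$H_\pi(T)=\min\{D(T,T),\ D(T,T\cup F)+\pi,\ D(T\cup F,T)-\pi\}.$$

**Theorem 3.2.** *Let the data on $c$ be submodular, and let $F$ be the row $\Omega_m$ or one of its cells, with $m>k$. The possible values of $\pi=P(F,c)$ form the interval $[\pi_c^-,\pi_c^+]$. For each such value, the following bounds are tight:*
$$L_c(\pi):=\max\{0,\ \pi-H_\pi(\Phi)\}\ \le\ P(E,F,c)\ \le\ \min\Big\{\pi,\ \min_{\emptyset\ne T\subseteq\Sigma}\frac{H_\pi(T)}{|T|}\Big\}=:U_c(\pi).\tag{5}$$

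The theorem gives the exact joint range of numerator and denominator. The terms with $|T|\ge2$ are redundant for complete data, which is why they are absent from (1).

### 3.4 From Subpopulations to the Population

**Theorem 3.3.** *Suppose that every subpopulation has its own submodular data.*

*(a) The bounds $\sum_cL_c\le P(E,F)\le\sum_cU_c$ are tight for PNS. They are tight for every $F$ if Theorem 3.1(b) applies to each $c$.*

*(b) Let $F$ be as in Theorem 3.2, and suppose that $N=P(F)>0$ is also given, with $\sum_c\pi_c^-\le N\le\sum_c\pi_c^+$. Put*
$$\alpha_s=\sum_c\min_{\pi\in[\pi_c^-,\pi_c^+]}[L_c(\pi)-s\pi],\qquad \beta_s=\sum_c\max_{\pi\in[\pi_c^-,\pi_c^+]}[U_c(\pi)-s\pi].$$
*Then the following bounds are tight:*
$$\max_{s\in\{0,1,2\}}\Big(s+\frac{\alpha_s}{N}\Big)\ \le\ P(E\mid F)\ \le\ \min_{s\in\{0,\pm1,\pm\frac12,\dots,\pm\frac1k\}}\Big(s+\frac{\beta_s}{N}\Big).\tag{6}$$
*If $N$ is not given, the tight bounds are the minimum of the left side and the maximum of the right side over the admissible $N>0$.*

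Each of these one-dimensional extrema is attained at an endpoint or where two branches meet.

Theorems 3.1–3.9 of Xie and Li [preprint] concern binary $X$, $Y$ and $C$, with complete data on $c$ and complete or missing tables on $c'$. Our results recover them, with one correction. The numerators of the lower bounds in their Equations 27 and 29 have reversed signs. For example, (5) gives $P(x,y,c')-P(y_{x'},c')$ for PN, in agreement with their Equation 26.

Their conditional bounds require the denominator, which is no longer needed. With complete data on $c$ and no other information, the tight bounds on $P(y'_{x'}\mid x,y)$ are
$$\frac{L_c(\pi)}{\pi+P(c')}\le \mathrm{PN}\le\frac{U_c(\pi)+P(c')}{\pi+P(c')},\qquad \pi=P(x,y,c).$$

### 3.5 Transportability

When each piece of data concerns a single subpopulation, models for different subpopulations can be chosen independently. This explains the negative finding of Xie and Li [preprint]. A trial that does not separate the subpopulations changes the answer.

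**Corollary 3.4.** *Let $C$ be binary. Suppose that $P(X,Y,c)$ is known, that the observational data on $c'$ are submodular, and that the trial reports only the population probabilities $P(y_x)$. Then Theorems 3.1 and 3.2, including their tightness statements, apply to $c'$ with*
$$\bar e(S)=\min\Big\{P(c'),\ \sum_{(x,y)\in S}\big[P(y_x)-P(x,y,c)\big]\Big\}\qquad(S\subseteq\Omega_j).$$

*Proof.* A table $e$ for $c'$ leaves the table $P(y_x)-e(x,y)$ for $c$. By Lemma A.1, the latter belongs to a model for $c$ exactly when it dominates $P(x,y,c)$. So the data impose on $e$ exactly the cellwise bounds $e(x,y)\le P(y_x)-P(x,y,c)$, whose envelope is as stated. ∎

Transport can also rest on an assumption of similarity. Suppose that $c$ has complete data, and that each conditional table of $c'$ is within total variation distance $\varepsilon$ of the corresponding table of $c$. These are submodular data on $c'$, so Theorems 3.1(a) and 3.2 give its tight PNS, ETT, PN and PS bounds. The same holds if corresponding cells are assumed to differ by at most a given factor.

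## 4 Examples

**Worst cases term by term.** Take a single subpopulation with $k\ge2$ drugs $x_1,\dots,x_k$, and let $x_{k+1}$ mean no treatment. Each drug has recovery rate $1/k$ in the trial. In the registry, a fraction $1/k$ is untreated. All other patients recovered, but their drug is unrecorded. Let $E$ be recovery under every drug, and let $F=\Omega_{k+1}$.

Any one drug may have gone unused, so each term of (1) can equal $P(F)=1/k$. Taking worst cases separately gives only $\mathrm{ETT}\le1$. In contrast, $D(\Sigma,\Sigma)\le1-(k-1)/k=1/k$, so (5) gives
$$\mathrm{ETT}\le 1/k.$$
This value is attainable when the drugs were used equally often.

**Transport from a pooled trial.** Let $X$ and $Y$ be binary, with $P(c)=1/2$, $P(y_x)=3/4$ and $P(y_{x'})=1/4$. The trial alone allows any value in $[0,1]$ for $P(y_x,y'_{x'}\mid c')$. Now observe $P(x,y',c)=P(x',y,c)=1/4$. Corollary 3.4 gives $\bar e(\Phi)=0$ for $c'$, so $P(y_x,y'_{x'}\mid c')=1$. Observational data on $c$ have turned a vacuous bound for $c'$ into point identification.

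**Convexity is not enough.** Take one subpopulation, $n=3$, $k=2$, binary $Y$, $y_1=y_2=y$ and $F=\Omega_3$. Let $P(F)=0.6$, $P(y_{x_1})=0.2$ and $P(y_{x_2})=0.4$, with the third arm missing. Suppose that the data state only that, for some $a\in[0,0.2]$,
$$p(x_1,y)=p(x_1,y')=a,\qquad p(x_2,y)=0.4-2a,\qquad p(x_2,y')=0.$$
By (1), the largest possible $P(E,F)$ is $\max_a\min\{0.2-a,\,2a\}=2/15$. By (3), the right side of (5) is at least $0.2$. So tightness can fail for convex data that are not submodular.

## 5 Conclusion

We have derived tight closed-form bounds on PNS, ETT, PN and PS for finite variables of any size under any submodular pattern of incomplete data. They cover known, pooled and unknown denominators, and yield tight transported bounds.

Two cases remain open. For evidence other than $\Omega$, a row or a cell, we prove tightness only when $\mathcal P$ is a base polytope. Also, when subpopulations have separate trials, we allow pooled observational information only through $P(F)$, and not through a whole pooled table.

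## References

D. Bartl, M. Kupper, T. Lux and A. Papapantoleon. Marginal and dependence uncertainty: bounds, optimal transport, and sharpness. arXiv:1709.00641, 2017.

L. M. de Campos, J. F. Huete and S. Moral. Probability intervals: a tool for uncertain reasoning. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 2, 1994.

A. P. Dempster. Upper and lower probabilities induced by a multivalued mapping. *Annals of Mathematical Statistics*, 38, 1967.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

A. Frank. An algorithm for submodular functions on graphs. *Annals of Discrete Mathematics*, 16, 1982.

A. Frank and É. Tardos. Generalized polymatroids and submodular flows. *Mathematical Programming*, 42, 1988.

S. Fujishige. *Submodular Functions and Optimization*. Elsevier, 2nd edition, 2005.

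M. Grötschel, L. Lovász and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1, 1981.

P. J. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1, 1973.

A. Li and J. Pearl. Probabilities of causation with nonbinary treatment and effect. In *AAAI*, 2024.

S. Mueller, A. Li and J. Pearl. Causes of effects: Learning individual responses from population data. In *IJCAI*, 2022.

J. Pearl. Probabilities of causation: Three counterfactual interpretations and their identification. *Synthese*, 121, 1999.

X. Shu and A. Li. Unified sharp bounds on probabilities of causation. arXiv:2610.27398, 2026.

X. Shu, S. Wang and A. Li. Identification of probabilities of causation: from recursive to closed-form bounds. arXiv:2505.15274, 2025.

R. V. Tabri. Sharp Fréchet–Hoeffding bounds under selectively incomplete observation. arXiv:2611.03075, 2026.

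J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28, 2000.

M. C. M. Troffaes and S. Destercke. Probability boxes on totally preordered spaces for multivariate modelling. arXiv:1103.1805, 2011.

Y. Xie and A. Li. Bounding probabilities of causation with partial causal diagrams. arXiv:2602.14503, 2026.

Y. Xie and A. Li. Probabilities of causation: Bounds from incomplete and subpopulation data. Preprint.

## A Technical Appendix

Write $\theta=P(E,F,c)$. A mixture of models that agree with the data also agrees with the data, and it preserves a common value of $P(F,c)$ or $P(F)$. For tightness it therefore suffices to attain both endpoints.

### A.1 Three Lemmas

Given $p\in\mathcal O$, represent the units of $c$ by an interval of length $w$, partitioned into cells according to $p$. A *partial assignment* sets $Y_{x_j}=Y$ on row $j$, and may also specify $Y_{x_j}$ on some units outside that row. Its *load* $a(x_j,y)$ is the total mass on which $Y_{x_j}$ has been set to $y$.

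**Lemma A.1.** *A partial assignment with $a\preceq\bar e$ extends to a model that agrees with the data. It suffices to check $a\preceq\bar e$ within each row.*

*Proof.* By (B2), applied to each row, some $e\in\mathcal E$ has $e\ge a$. The units on which $Y_{x_j}$ is unspecified have mass $w-a(\Omega_j)=(e-a)(\Omega_j)$. Split them into parts of masses $(e-a)(x_j,y)$, and set $Y_{x_j}=y$ on the corresponding part. ∎

The *hidden table* of a compatible pair is $z=e-p$. In any model, $z(x,y)=P(Y_x=y,X\ne x,c)$. For known tables this is the residual marginal used by Tabri [2026]. The next lemma shows that it inherits submodularity from the data.

**Lemma A.2.** *Let $F$ be any row or any cell. A compatible pair with $p(F)=\pi$ exists exactly when $\pi\in[\pi_c^-,\pi_c^+]$. The hidden tables of these pairs, with $F$ merged into one coordinate, form a base polytope. Its upper envelope on subsets of $\Omega\setminus F$ is $H_\pi$.*

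*Proof.* First let $F$ be a cell. The slice $\mathcal O_\pi=\{p\in\mathcal O:p(F)=\pi\}$ is nonempty exactly when
$$\underline p(F)\le\pi\le w-\underline p(\Omega\setminus F).\tag{7}$$
By (B3), it is then a base polytope. For $S\subseteq\Omega\setminus F$, its lower envelope is
$$\underline p_\pi(S)=\max\{\underline p(S),\ \underline p(S\cup F)-\pi\},\qquad \underline p_\pi(S\cup F)=\underline p_\pi(S)+\pi.$$
The hidden tables form the nonnegative part of $\mathcal E-\mathcal O_\pi=B(f)$, where $f=\bar e-\underline p_\pi$. Now $\min_{Z\supseteq T}f(Z)$ is the minimum, over $T\subseteq S\subseteq\Omega\setminus F$, of
$$\bar e(S)-\underline p(S),\quad \bar e(S\cup F)-\underline p(S\cup F),\quad \bar e(S)-\underline p(S\cup F)+\pi,\quad \bar e(S\cup F)-\underline p(S)-\pi.$$
This equals $H_\pi(T)$. By (B3), the nonnegative part has this envelope, and is nonempty exactly when $H_\pi(\emptyset)\ge0$.

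Since $D(\emptyset,\emptyset)=0$, that condition reads $-D(\emptyset,F)\le\pi\le D(F,\emptyset)$. Together with (7), it is equivalent to $\pi\in[\pi_c^-,\pi_c^+]$, because
$$-D(\emptyset,F)\ge\underline p(F),\qquad D(F,\emptyset)\le\bar e(F),\qquad w+D(\emptyset,\Omega\setminus F)=\min\{w-\underline p(\Omega\setminus F),\ \bar e(F)\}.$$

Next let $F$ be a row. By (B3), the hidden tables of all compatible pairs form a base polytope with total $(n-1)w$ and upper envelope $T\mapsto D(T,T)$. The condition $p(F)=\pi$ means $z(F)=w-\pi$. It can be met exactly when
$$(n-1)w-D(\Omega\setminus F,\Omega\setminus F)\le w-\pi\le D(F,F).$$
Merging $F$ and slicing gives the envelope $\min\{D(T,T),\,D(T\cup F,T\cup F)-w+\pi\}$.

The function $\bar e$ is additive across rows and equals $w$ on each row. Hence
$$D(T\cup F,T\cup F)=w+D(T,T\cup F),\qquad D(\Omega\setminus F,\Omega\setminus F)=(n-1)w+D(\emptyset,\Omega\setminus F).$$
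These identities give the claim, apart from the terms $D(T\cup F,T)-\pi$ and $D(F,\emptyset)$. Those are redundant, since $D(T\cup F,T)\ge w+D(T,T)$ and $\pi\le w$. ∎

For $p\in\mathcal P$ and $j\le k$, put $h_j=\bar e(\Phi\cap\Omega_j)-p(\Phi\cap\Omega_j)\ge0$. With $K=F\setminus\Phi$, and for $\sigma_i\in F$, define
$$\ell_0(p)=p(K)-\sum_jh_j=p(\Phi\cup F)-\bar e(\Phi),$$
$$\ell_i(p)=p(\sigma_i)-\sum_{j\ne i}h_j=p(\Phi^i\cup\sigma_i)-\bar e(\Phi^i).$$
The next lemma adapts the flow arguments of Shu and Li [2026] and Tabri [2026] to uncertain trial arms.

**Lemma A.3.** *For every $p\in\mathcal P$, some model that agrees with the data has $\theta\le\max\{0,\ \ell_0(p),\ \ell_i(p):\sigma_i\in F\}$.*

*Proof.* Allocate disjoint sets of units of $K$ to the arms $j\le k$. Arm $j$ may receive mass at most $h_j$, all from outside row $j$. By the max-flow min-cut theorem, the least possible unallocated mass is
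$$\max_{V\subseteq K}\Big[p(V)-\sum_{j\le k:\ V\not\subseteq\Omega_j}h_j\Big].$$
The bracket is $0$ for $V=\emptyset$ and $\ell_i(p)$ for $V=\sigma_i$. Any other $V$ is contained in none of the first $k$ rows, so it gives at most $\ell_0(p)$.

It remains to give $Y_{x_j}$ values other than $y_j$ on the units allocated to arm $j$. Start from row $j$ of $p$. Increase its coordinates in $\Phi$ until none can be increased without violating a constraint of $\bar e$.

Each of these coordinates then lies in a subset of $\Omega_j$ whose constraint holds with equality. By submodularity, so does the constraint for the union of these subsets, which is $\Phi\cap\Omega_j$ or $\Omega_j$. The total increase is therefore $h_j$ or $w-p(\Omega_j)$.

The mass allocated to arm $j$ is at most both numbers. It can thus be assigned non-target values with a load below the increased vector. Lemma A.1 completes the model, and only unallocated units of $K$ can lie in $E\cap F$. ∎

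### A.2 Proof of Theorem 3.1

**Validity.** A unit in $\Phi\cup F$ either lies in $E\cap F$ or has $Y_{x_j}\ne y_j$ for some $j\le k$. If $\sigma_i\in F$, a unit in $\Phi^i\cup\sigma_i$ either lies in $E\cap F$ or has $Y_{x_j}\ne y_j$ for some $j\le k$ other than $i$. Hence
$$\theta\ge p(\Phi\cup F)-e(\Phi),\qquad \theta\ge p(\sigma_i)+\big[p(\Phi^i)-e(\Phi^i)\big].$$
Apply (3) to the first inequality. Apply it to the second either as a whole or to its two summands separately. This gives $\theta\ge L_c$.

For the upper bound, first note that $\theta\le p(K)=w-p(\Omega\setminus K)$. Next, $e(T)-p(T)$ is the sum over $\sigma_j\in T$ of $P(Y_{x_j}=y_j,X\ne x_j,c)$. It counts every unit of $E\cap F$ at least $|T|-1$ times. Adding $p(T\cap F)$ makes the count exactly $|T|$. Thus
$$(|T|-1)\,\theta\le e(T)-p(T),\qquad |T|\,\theta\le e(T)-p(T\setminus F),$$
and (3) gives $\theta\le U_c$.

**The lower bound is attained.** Let $\mathcal Z=\{p\in\mathcal P:\ell_0(p)\le L_c\}$, which is convex. We claim that $\mathcal Z$ is nonempty and that, for each $i$ with $\sigma_i\in F$, it contains a point with $\ell_i\le L_c$.

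In case (b), $\Phi^i\cup\sigma_i\subseteq\Phi\cup F$ is a chain. By (B1), some $p\in\mathcal O=\mathcal P$ minimizes both masses. Taking $S=\emptyset$ in (2) shows that $\ell_0(p)\le L_c$ and $\ell_i(p)\le L_c$. If no $\sigma_i$ lies in $F$, minimize $p(\Phi\cup F)$ alone.

In case (a), $\ell_0$ is the constant $w-\bar e(\Phi)=-D(\Phi,\Omega)$, so $\mathcal Z=\mathcal P$. Write $A=\Phi^i$ and $\sigma=\sigma_i$. Apply Lemma A.2 to the cell $\sigma$, at its least possible mass $\pi=-D(\emptyset,\sigma)$. Some compatible pair has $p(\sigma)=\pi$ and $z(A)=H_\pi(A)$. For this pair,
$$\ell_i(p)\le\pi-z(A)=\max\{\pi-D(A,A),\ -D(A,A\cup\sigma),\ 2\pi-D(A\cup\sigma,A)\}.$$
The first two terms occur in $L_c$. To treat the third, take sets $Z\supseteq A$ and $S$ that both avoid $\sigma$. Submodularity of $\bar e$ and supermodularity of $\underline p$ give
$$\bar e(Z\cup\sigma)-\underline p(Z)+\bar e(S)-\underline p(S\cup\sigma)\ \ge\ (\bar e-\underline p)(Z\cup S\cup\sigma)+(\bar e-\underline p)(Z\cap S)\ \ge\ D(A,A).$$
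Minimizing over $Z$ and $S$ yields $D(A\cup\sigma,A)-\pi\ge D(A,A)$. So the third term is at most the first, and the claim follows.

We now find one table that works for all $i$. For distinct $\sigma_i,\sigma_j\in F$, the nonnegativity of $h_1,\dots,h_k$ gives
$$\ell_i+\ell_j\le\ell_0\le L_c\le 2L_c\qquad\text{on }\mathcal Z.$$
The relatively open sets $\{p\in\mathcal Z:\ell_i(p)>L_c\}$ are therefore pairwise disjoint. By the claim, none is all of $\mathcal Z$. Since $\mathcal Z$ is connected, they do not cover it. Lemma A.3, applied at an uncovered point, gives a model with $\theta\le L_c$.

**The upper bound is attained.** Put $t=U_c$. Validity gives $t\ge0$, and the terms with $T=\sigma_j$ give $t\le\bar e(\sigma_j)\le w$. Define
$$g(V)=\min_{W\supseteq V}\big[\bar e(W)-t\,|W\cap\Sigma|\big].$$
As the minimum of a submodular function over supersets, $g$ is nondecreasing and submodular. The target cells lie in different rows and $t\le\bar e(\sigma_j)$, so $g(\emptyset)=0$.

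Let $K_0=K\setminus\Sigma$, the part of $F$ outside the first $k$ rows. Define
$$G(V)=t\,\mathbf 1[V\cap\Sigma\cap F\ne\emptyset]+\min\{w-t,\ g(V\setminus K_0)\}+\bar e(V\cap K_0).\tag{8}$$
Each summand is nondecreasing, submodular and zero at $\emptyset$. We show that $G(V)\ge\underline p(V)$ for all $V$.

Suppose first that the second summand equals $w-t$. If $V$ meets $\Sigma\cap F$, then $G(V)\ge w$. Otherwise $V\subseteq(\Omega\setminus K)\cup(V\cap K_0)$, so
$$t\le w+D(\emptyset,\Omega\setminus K)\le w+\bar e(V\cap K_0)-\underline p(V),$$
as required.

Suppose instead that the second summand equals $\bar e(W)-t|T|$, where $W\supseteq V\setminus K_0$ and $T=W\cap\Sigma$. Put $Z=W\cup(V\cap K_0)$, so that $Z\supseteq V$ and $Z\cap\Sigma=T$. By subadditivity of $\bar e$,
$$G(V)\ge t\,\mathbf 1[V\cap\Sigma\cap F\ne\emptyset]+\bar e(Z)-t|T|.$$
There are three cases. In the last two, we take $S=Z\setminus T$ in (2) and use the monotonicity of $\underline p$.

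- If $T=\emptyset$, compatibility gives $\bar e(Z)\ge\underline p(Z)\ge\underline p(V)$.
- If $T\ne\emptyset$ and $V$ misses $\Sigma\cap F$, then $V\subseteq S\cup(T\setminus F)$. Hence $t|T|\le D(T,T\setminus F)\le\bar e(Z)-\underline p(V)$.
- If $V$ meets $\Sigma\cap F$, then $t(|T|-1)\le D(T,T)\le\bar e(Z)-\underline p(V)$. For $|T|=1$, the first inequality follows from (3).

In every case $G(V)\ge\underline p(V)$.

By (B4), some $p\in\mathcal O$ satisfies $p\preceq G$. By (B5), $p=\tau+q+b$ with nonnegative vectors bounded by the three summands of (8). That is:

- $\tau$ is supported on $\Sigma\cap F$ and has mass at most $t$;
- $q$ vanishes on $K_0$, has mass at most $w-t$, and satisfies $q\preceq g$;
- $b$ is supported on $K_0$ and satisfies $b\preceq\bar e$.

Since $\tau(\Omega)\le t\le w-q(\Omega)=\tau(\Omega)+b(\Omega)$, we can choose $0\le b'\le b$ such that $\tau+b'$ has mass $t$. Select a set of units with cell masses $\tau+b'$, and set $Y_{x_j}=y_j$ on it for all $j\le k$. These units lie in $K$, so this agrees with their observed outcomes.

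For $j\le k$, the load in row $j$ is $q$ with $t$ added at $\sigma_j$. For $S\subseteq\Omega_j$ it satisfies
$$a(S)=q(S)+t|S\cap\Sigma|\le g(S)+t|S\cap\Sigma|\le\bar e(S).$$
For $j>k$, the load is row $j$ of $p$. It is bounded by $\bar e$ in case (a) because it equals $b$ there, and in case (b) because $p\in\mathcal P$. Lemma A.1 now gives a model with $\theta\ge t$. ∎

### A.3 Proof of Theorem 3.2

Lemma A.2 gives the range of $\pi$. Fix a compatible pair with $p(F)=\pi$ and hidden table $z$. No unit of $F$ received any of $x_1,\dots,x_k$, so every model with these tables satisfies
$$\max\{0,\ \pi-z(\Phi)\}\le\theta\le\min\{\pi,\ z(\sigma_1),\dots,z(\sigma_k)\}.$$

Both ends are attained, by Lemma A.1 with $e$ held fixed. For the upper end, assign all target values on a subset of $F$ of the stated mass. For the lower end, cover as much of $F$ as possible by disjoint pieces indexed by $(x_j,y)\in\Phi$, of mass at most $z(x_j,y)$, and set $Y_{x_j}=y$ on the corresponding piece.

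It remains to optimize over $z$. By Lemma A.2, the maximum of $z(\Phi)$ is $H_\pi(\Phi)$. Hidden tables are nonnegative, so their upper envelope is nondecreasing. For $t\ge0$, (B2) then shows that some hidden table has $z(\sigma_j)\ge t$ for all $j\le k$ exactly when $t|T|\le H_\pi(T)$ for all $T\subseteq\Sigma$. This gives (5). ∎

### A.4 Proof of Theorem 3.3

Models for different subpopulations can be combined freely, which proves (a).

For (b), Theorem 3.2 shows that the least possible value of $P(E,F)$ is
$$L(N)=\min\Big\{\sum_cL_c(\pi_c):\ \sum_c\pi_c=N,\ \pi_c\in[\pi_c^-,\pi_c^+]\Big\}.$$
Each $L_c$ is convex and piecewise linear, with slopes in $\{0,1,2\}$. The graph of $L$ is obtained by joining all their pieces in order of increasing slope. Hence $L$ is the maximum of its supporting lines with these three slopes. The line of slope $s$ has intercept $\min_N[L(N)-sN]=\alpha_s$.

The same argument applies to the concave functions $U_c$, whose slopes lie in $\{0,\pm1,\pm\frac12,\dots,\pm\frac1k\}$. Dividing by $N$ gives (6).

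If $N$ is not given, the possible pairs $(P(E,F),P(F))$ form a convex polygon. The possible ratios with $P(F)>0$ therefore form an interval. Its ends are attained at vertices with $P(F)>0$, since $P(F)=0$ forces $P(E,F)=0$. ∎
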